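# Sharp Sample Complexity of Structure-Aware TT-SVD Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao's structure-aware initializer estimates a binary tensor of order $d$ from $m$ noiseless random Walsh–Hadamard measurements. The tensor has tensor-train (TT) rank at most $r$ and is a sum of $k$ interaction components of order at most $s$. Relative error $\varepsilon$ is known to be reached with $O(d^{s+1}\log d/\varepsilon^2)$ measurements. We determine the true order for fixed $s,r\ge3$, for $\kappa=\min\{k,d\}$ above a constant, and for $\varepsilon$ bounded away from one.

If TT-SVD uses the oracle ranks or the rank cap $r$, then $\Theta(\kappa d^s/\varepsilon^2)$ measurements are necessary and sufficient. In particular, the exponent $s+1$ is optimal for $k\ge d$, and the truncation can turn a relative error $O(d^{-1/2})$ into an error above $0.99$. With any fixed cap $R\ge r+1$, the order for a worst-case signal chosen before the measurements is $\Theta(\kappa d^{s-1}/\varepsilon^2)$. Thus one spare rank saves a factor $d$, and any fixed number of further ranks saves at most a constant.

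## 1 Introduction

Iterative methods for low-rank tensor recovery usually start from a spectral estimate. Shao [12] recently studied such an estimate for quantized tensor trains with sparse low-order interactions. The unknown tensor $\mathcal X\in\mathbb R^{2\times\cdots\times2}$ is observed through a randomly subsampled Walsh–Hadamard operator $\mathcal A$. The alternating linear scheme (ALS) is started at

$$\mathcal X_{\rm init}=\operatorname{TT\text{-}SVD}_{\mathbf r}(\mathcal Y),\qquad \mathcal Y=\mathcal P_{\mathcal V_s}\mathcal A^*\mathcal A(\mathcal X),$$

where $\mathcal V_s$ is the space of interactions of order at most $s$.

For fixed $s$ and failure probability, [12, Theorem 5.4] guarantees relative error $\varepsilon$ from $O(d^{s+1}\log d/\varepsilon^2)$ measurements. The dimension of $\mathcal V_s$ accounts for $d^s$. The remaining power of $d$ comes from the worst-case factor $\sqrt{d-1}$ of TT-SVD [8]. In the experiments of [12], however, truncation reduces the error, and that paper proposes sharpening the bound by studying the spectra of the unfoldings of $\mathcal Y$. We determine how much can be gained.

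The answer comes from the shape of the noise $\mathcal Y-\mathcal X$. Let $\|\mathcal X\|_F=1$ and consider a cut in the first half of the train. The row of the unfolding indexed by the empty set carries noise of squared norm about $d^s/m$. Each singleton row carries about $d^{s-1}/m$. Without a spare rank, the first row can occupy a direction that the signal needs, and it can do so at many consecutive cuts. One spare rank absorbs this row. No fixed number of spare ranks absorbs the singleton rows.

Two lines of earlier work are closely related.

**Worst-case analysis of greedy truncation.** Fahrbach and Ghadiri [6] proved that the approximation factors of the higher-order SVD and its sequential variant are tight. Their deterministic tensors force the same greedy mistake in every mode. Adversarial streams for the incremental SVD behave similarly [4]. Our example uses this idea of a repeated loss. Here, however, the perturbation is the actual sampling error and cannot be chosen, so we must prove that it keeps causing the loss throughout the sweep.

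**Spectral estimation under random noise.** TT approximation under independent entrywise noise is studied in [10, 15]. Qin, Wakin, and Zhu [11] analyze spectral initialization under a TT restricted isometry property. Unequal row variances are a known source of bias for the SVD [7, 14], and Cai, Li, and Xia [1] use a second-order initializer for TT completion. Peng, Yang, Khoo, and Wang [9] consider low-order projection followed by TT compression in density estimation, and analyze a reweighted variant. We know of no earlier lower bound for the initializer above, and of no published improvement on the upper bound in [12].

### 1.1 Contributions

Write $\kappa=\min\{k,d\}$. The parameters $s$, $r$ and the rank cap $R$ are fixed.

- With oracle ranks or any cap $R\ge r$, $O(\kappa d^s/\varepsilon^2)$ measurements suffice uniformly over the model class (Theorem 3.2).
- For $s,r\ge3$, $\kappa$ above a constant, and $\varepsilon$ bounded away from one, $\Omega(\kappa d^s/\varepsilon^2)$ measurements are necessary with oracle ranks or cap $r$. With cap $R>r$, $\Omega(\kappa d^{s-1}/\varepsilon^2)$ are necessary. Both bounds are witnessed by explicit cubic polynomials chosen before the measurements (Theorem 4.5).
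- For $s\ge3$ and cap $R>r$, $O(\kappa d^{s-1}/\varepsilon^2)$ measurements suffice for each fixed signal, with no assumption on its singular values (Theorem 5.4). For fixed $k$ and any $\gamma>0$, $O(d^{s-1+\gamma}/\varepsilon^2)$ suffice uniformly (Corollary 5.5).

The lower bounds concern this initializer. They do not apply to other estimators or to the later ALS iterations.

### 1.2 Organization

Section 2 sets up the problem. Section 3 proves the uniform upper bound, Section 4 proves the lower bounds, and Section 5 analyzes spare ranks. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Constants, including those in $O(\cdot)$, may depend on $s,r,R$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_R(\cdot)$ is the $R$th largest singular value. We write $O_P$ and $o_P$ for bounds in probability.

A binary tensor $\mathcal Z$ has entries $Z_S$ indexed by $S\subseteq[d]$. Its unfolding is $Z^{\langle j\rangle}=(Z_{S\cup W})$, with rows $S\subseteq[j]$ and columns $W\subseteq\{j+1,\dots,d\}$. Its TT ranks are the ranks of these unfoldings. Coordinate vectors in either index set are written $e_S$.

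For $S\subseteq[j-1]$ and $W\subseteq\{j+1,\dots,d\}$, define the slices $Z^{j,0}=(Z_{S\cup W})$ and $Z^{j,1}=(Z_{S\cup\{j\}\cup W})$. Then

$$Z^{\langle j-1\rangle}=\begin{bmatrix}Z^{j,0}&Z^{j,1}\end{bmatrix},\qquad Z^{\langle j\rangle}=\begin{bmatrix}Z^{j,0}\\ Z^{j,1}\end{bmatrix}.\tag{1}$$

### 2.2 Structured recovery model

Associate with $\mathcal X$ the function $f=\sum_SX_S\chi_S$ on $\{\pm1\}^d$, where $\chi_S(\xi)=\prod_{i\in S}\xi_i$. The class $\mathfrak M_{r,s,k}$ consists of the nonzero tensors of TT rank at most $r$ for which $f$ is a sum of $k$ functions of at most $s$ variables each. Our statements are homogeneous, so we omit the norm bound used in [12].

The space $\mathcal V_s$ consists of the tensors supported on sets of size at most $s$. Its dimension is $D_s=\sum_{i\le s}\binom di$. The measurements are $m^{-1/2}f(\xi^\ell)$ at independent uniform points $\xi^1,\dots,\xi^m$. Hence $\mathcal Y\in\mathcal V_s$ has entries

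$$Y_S=\frac1m\sum_{\ell=1}^mf(\xi^\ell)\chi_S(\xi^\ell),\qquad |S|\le s.$$

Put $\mathcal E=\mathcal Y-\mathcal X$ and $\eta_j=\|E^{j,1}\|_F$. We have

$$\mathbb EE_S=0,\qquad \mathbb EE_S^2\le\frac{\|\mathcal X\|_F^2}{m},\qquad \sum_j\eta_j^2\le s\|\mathcal E\|_F^2.\tag{2}$$

Mode $j$ is *active* if $X^{j,1}\ne0$. The number $a$ of active modes is at most $s\kappa$.

We consider the two kinds of target ranks used in [12]. The *oracle ranks* are $r_j=\operatorname{rank}X^{\langle j\rangle}$, and the *cap* $R$ means $r_j=R$ for all $1\le j<d$. We set $r_0=1$.

### 2.3 TT-SVD as nested projections

Let $P_0=1$. For $1\le j<d$, put $P_j^+=P_{j-1}\oplus P_{j-1}$ and

$$M_j=P_j^+Y^{\langle j\rangle}=\begin{bmatrix}A_j\\B_j\end{bmatrix},\qquad A_j=P_{j-1}Y^{j,0},\qquad B_j=P_{j-1}Y^{j,1}.$$

Let $P_j$ project onto the leading $\min\{r_j,\operatorname{rank}M_j\}$ left singular vectors of $M_j$, with ties broken arbitrarily. Set $Q_j=P_j^+-P_j$.

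Define $\mathcal P_j$ by $(\mathcal P_j\mathcal Z)^{\langle j\rangle}=P_jZ^{\langle j\rangle}$. These orthogonal projections have decreasing ranges. With $\mathcal P=\mathcal P_{d-1}$, the output of TT-SVD is $\mathcal X_{\rm init}=\mathcal P\mathcal Y$. Every tensor in the range of $\mathcal P$ has TT ranks at most $r_j$. Orthogonality gives, for $i\le j$,

$$\|(\mathcal P_i-\mathcal P_j)\mathcal Z\|_F^2=\sum_{i<l\le j}\|Q_lZ^{\langle l\rangle}\|_F^2,\tag{3}$$

and also

$$\|\mathcal X_{\rm init}-\mathcal X\|_F^2=\|\mathcal P\mathcal E\|_F^2+\|\mathcal X-\mathcal P\mathcal X\|_F^2.\tag{4}$$

By the Eckart–Young theorem, in both the spectral and Frobenius norms,

$$\|Q_jY^{\langle j\rangle}\|\le\|P_j^+(Y^{\langle j\rangle}-Z)\|\qquad\text{whenever }\operatorname{rank}Z\le r_j.\tag{5}$$

Since $\operatorname{rank}A_j\le r_{j-1}$, it follows that

$$\|Q_jY^{\langle j\rangle}\|_F\le\|B_j\|_F\qquad\text{whenever }r_j\ge r_{j-1}.\tag{6}$$

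### 2.4 Probabilistic tools

Let $g$ be a polynomial of degree at most $t$ in independent uniform signs, with coefficients in any normed space. The Bonami–Borell inequality (see [3, Section 3.2]) gives

$$(\mathbb E\|g\|^p)^{1/p}\le C_{p,t}(\mathbb E\|g\|^2)^{1/2},\qquad p\ge2.\tag{7}$$

In particular, $\|gg'\|_{L^2}\le C_t\|g\|_{L^2}\|g'\|_{L^2}$ for scalar polynomials of degree at most $t$.

We also use Tikhomirov's theorem [13, Corollary 2]. Let $v_1,\dots,v_m$ be independent copies of a centered isotropic vector in $\mathbb R^N$ whose unit marginals have sixth moments at most $b$. If $m\ge2N$, then with probability at least $1-1/N$,

$$\Big\|\frac1m\sum_\ell v_\ell v_\ell^T-I\Big\|\le C_b\Big(\frac{\max_\ell\|v_\ell\|^2}{m}+\sqrt{\frac Nm}\Big).$$

Let $g_1,\dots,g_N$ be an orthonormal basis of a space $\mathcal L$ of polynomials of degree at most $2s$. Apply the theorem to $(g_i(\xi))_i$ multiplied by an independent sign, using (7) for the moments. With the same probability, all $g,g'\in\mathcal L$ satisfy

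$$\Big|\frac1m\sum_\ell(gg')(\xi^\ell)-\mathbb Egg'\Big|\le C\Big(\frac{\max_\ell\sum_ig_i(\xi^\ell)^2}{m}+\sqrt{\frac Nm}\Big)\|g\|_{L^2}\|g'\|_{L^2}.\tag{8}$$

## 3 A uniform upper bound

We first show that the inactive modes contribute little to the truncation error.

**Lemma 3.1 (Postprocessing error).** *With oracle ranks or a cap $R\ge r$,*
$$\|\mathcal X_{\rm init}-\mathcal X\|_F\le(1+\sqrt{a+s})\,\|\mathcal E\|_F.$$

*Proof.* At every step, (5) with $Z=X^{\langle j\rangle}$ gives $\|Q_jY^{\langle j\rangle}\|_F\le\|\mathcal E\|_F$. At an inactive mode we have $r_j\ge r_{j-1}$; for oracle ranks this follows from (1). There (6) gives $\|Q_jY^{\langle j\rangle}\|_F\le\eta_j$. By (2) and (3), $\|\mathcal Y-\mathcal P\mathcal Y\|_F^2\le(a+s)\|\mathcal E\|_F^2$. The triangle inequality finishes the proof. ∎

**Theorem 3.2 (Uniform initialization bound).** *Let $s,r\ge1$ and $m\ge2D_s$, and use oracle ranks or a cap $R\ge r$. With probability at least $1-1/D_s$, every $\mathcal X\in\mathfrak M_{r,s,k}$ satisfies*
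$$\|\mathcal X_{\rm init}-\mathcal X\|_F^2\le C_s\frac{\kappa d^s}{m}\|\mathcal X\|_F^2.$$

*Proof.* Apply (8) to the basis $\{\chi_S:|S|\le s\}$, whose squares sum to $D_s$. This gives $\|\mathcal E\|_F\le C_s\sqrt{D_s/m}\,\|\mathcal X\|_F$ simultaneously for all $\mathcal X\in\mathcal V_s$. Now use Lemma 3.1. ∎

## 4 Lower bounds

### 4.1 The chain signal

Fix $s\ge3$ and $R\ge r\ge3$, and put $h=R-1$. For $\tau>0$ and an integer $n$ with $h<n\le d/2-r$, define

$$f(\xi)=\sum_{i=1}^{r-2}\xi_i\xi_{n+i}+\xi_{r-1}+\tau\,\xi_1\sum_{j=h}^{n-1}\xi_j\xi_{j+1}.\tag{9}$$

There are at most $n$ monomials, and $\|\mathcal X\|_F^2=r-1+(n-h)\tau^2$.

For $j\le r-2$, the nonzero rows of $X^{\langle j\rangle}$ are $\emptyset,\{1\},\dots,\{j\}$. They have disjoint supports, so the rank is $j+1$. For $j\ge r-1$, the columns lie in the span of $e_{\{1\}},\dots,e_{\{r-2\}}$, $e_{\{1,j\}}$ and the column indexed by $\emptyset$. The rank is therefore at most $r$, with equality for $h\le j<n$.

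Thus $\mathcal X\in\mathfrak M_{r,s,n}$. The cap $R$, and also the oracle ranks when $R=r$, satisfy

$$\min\{j+1,R\}\le r_j\le R\qquad(1\le j<n).\tag{10}$$

This is the only property of the target ranks used in this section. We record that

$$X^{j,1}=\tau e_{\{1\}}e_{\{j+1\}}^T+\tau e_{\{1,j-1\}}e_\emptyset^T\qquad(h<j<n).\tag{11}$$

For $h\le j<n$, put

$$\theta_j=\|P_je_{\{1,j\}}\|,\qquad \varsigma_j=\sigma_R(M_j)=\sigma_R(P_jY^{\langle j\rangle}).$$

The number $\theta_j$ measures how much of the $j$th chain term survives step $j$.

**Lemma 4.1 (Accumulated loss).** *We have* $\|\mathcal X_{\rm init}-\mathcal X\|_F^2\ge\tau^2\sum_{j=h}^{n-1}(1-\theta_j^2)$.

*Proof.* Let $h\le j<n$. For $1\le i<j$, column $\{j,j+1\}$ of $X^{\langle i\rangle}$ is $\tau e_{\{1\}}$. Column $\{j+1\}$ of $X^{\langle j\rangle}$ is $\tau e_{\{1,j\}}$. At any one cut, different $j$ give different columns. By (3) and (4), the squared error is therefore at least

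$$\tau^2\sum_{j=h}^{n-1}\Big(\sum_{i<j}\|Q_ie_{\{1\}}\|^2+\|Q_je_{\{1,j\}}\|^2\Big).$$

The inner sum telescopes to $1-\|P_{j-1}e_{\{1\}}\|^2$. The last term equals $\|P_{j-1}e_{\{1\}}\|^2-\theta_j^2$. ∎

### 4.2 Noise estimates

In Lemmas 4.2–4.4 we consider a sequence of instances with

$$m\to\infty,\qquad n\to\infty,\qquad n=o(d),\qquad n\tau^2\le K,\tag{12}$$

where $K$ is a constant. In particular, $\tau\to0$.

Put $\beta=(d^{s-1}/m)^{1/2}$. Let $F=\{i\in[d]:i>d/2\}$, a set of inactive modes, and define

$$\mu=\sum_{W\subseteq F,\ |W|=s}Y_W^2,\qquad z_i=\big(Y_{\{i\}\cup W}\big)_{W\subseteq F,\ |W|=s-1}.$$

**Lemma 4.2 (Noise at the early cuts).** *Under (12), the following hold for some constant $c>0$.*

1. *We have $\mathbb E\eta_j^2=O(\beta^2)$. After row $\emptyset$ is deleted from $E^{j,1}$, its expected squared Frobenius norm is $o(\beta^2)$, uniformly in $j\le n$.*
2. *With probability tending to one, $\mu\ge cd\beta^2$.*
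3. *For any deterministic choice of $R$ distinct indices $h<i<n$, the matrix with rows $z_i$ has $R$th singular value at least $c\beta$, with probability tending to one.*
4. *We have $\|\mathcal Y-\mathcal P_h\mathcal Y\|_F=O(\tau)+O_P(\beta)$.*

*Proof.* The slice $E^{j,1}$ has $O(d^{s-1})$ entries that can be nonzero. For $j\le n$, only $O(nd^{s-2})$ of them lie outside row $\emptyset$. Part 1 follows from (2).

Both $\mu$ and $\langle z_i,z_{i'}\rangle$ have the form

$$\frac1{m^2}\sum_{\ell,\ell'}g(\xi^\ell)g'(\xi^{\ell'})H_{\ell\ell'},\qquad H_{\ell\ell'}=\sum_W\chi_W(\xi^\ell)\chi_W(\xi^{\ell'}).$$

Here $(g,g')$ is $(f,f)$ or $(f\xi_i,f\xi_{i'})$, and the number $N$ of sets $W$ is $\binom{|F|}{s}$ or $\binom{|F|}{s-1}$, respectively.

By (7), the diagonal terms sum to $(N/m)(\mathbb Egg'+O_P(m^{-1/2}))$. The variables $H_{\ell\ell'}$ with $\ell<\ell'$ are centered, pairwise uncorrelated, of variance $N$, and independent of the values of $g$ and $g'$. The off-diagonal terms therefore sum to $O_P(\sqrt N/m)$. Finally, $\mathbb Ef^2\ge1$, while (9) gives $|\mathbb Ef^2\xi_i\xi_{i'}|\le2\tau^2=o(1)$ for distinct $h<i,i'<n$. This proves parts 2 and 3.

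For $j\le h$, the matrix $Y^{\langle j\rangle}$ has $j+1\le r_j$ rows with $|S|\le1$. The other rows have total Frobenius norm at most $\tau+\sum_{i\le h}\eta_i$. Part 4 follows from (3) and (5). ∎

A column of $Y^{\langle j\rangle}$ with $|W|=s$ vanishes outside row $\emptyset$. On the event $\mu>0$, let $u$ have entries $Y_W/\mu$ for $W\subseteq F$ with $|W|=s$, and zero elsewhere. Then

$$Y^{\langle j\rangle}u=e_\emptyset\quad(j\le n),\qquad\|u\|=\mu^{-1/2}.\tag{13}$$

### 4.3 Persistence of the noise

We first show that the singleton rows can fill any fixed number of ranks.

**Lemma 4.3 (Blocking by singleton rows).** *Assume (12) and $\tau=o(\beta)$. Then $\sum_{j=h}^{n-1}\theta_j^2=o_P(n)$.*

*Proof.* **The direction $e_\emptyset$ is retained.** By (6) and (11), step $i$ discards Frobenius norm at most $\sqrt2\tau+\eta_i$ when $h<i<n$. Together with Lemma 4.2, this gives $\|\mathcal Y-\mathcal P_{n-1}\mathcal Y\|_F=O_P(\sqrt n\,\beta)$. By (13),

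$$\max_{i<n}\|(I-P_i)e_\emptyset\|\le\frac{\|\mathcal Y-\mathcal P_{n-1}\mathcal Y\|_F}{\sqrt\mu}=O_P\big(\sqrt{n/d}\big)=o_P(1).\tag{14}$$

**All retained singular values are large.** Fix any deterministic sequence $j$ with $h+R\le j<n$. For $j-R<i\le j$, let $v_i^T$ be row $\emptyset$ of $E^{i,1}$. By (11), (13) and Lemma 4.2,

$$B_i=(P_{i-1}e_\emptyset)v_i^T+\widetilde B_i=A_iuv_i^T+\widetilde B_i,\qquad\|v_i\|=O_P(\beta),\quad\|\widetilde B_i\|=o_P(\beta).\tag{15}$$

Thus $[A_i\ \ B_i]=A_i[I\ \ uv_i^T]+[0\ \ \widetilde B_i]$, with $\|uv_i^T\|=o_P(1)$. Since $\sigma_R(A_i)\le\varsigma_i$, we obtain

$$\varsigma_{i-1}\le(1+o_P(1))\varsigma_i+o_P(\beta).$$

Step $i$ discards at most $R$ singular values, each at most $\varsigma_i$. Summing over these $R$ steps gives

$$\|(\mathcal P_{j-R}-\mathcal P_j)\mathcal Y\|_F\le(R+o_P(1))\varsigma_j+o_P(\beta).\tag{16}$$

Now let $j-R<i\le j$ and $W\subseteq F$ with $|W|=s-1$. Column $\{i\}\cup W$ of $Y^{\langle j-R\rangle}$ is a multiple of $e_\emptyset$. Hence

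$$(\mathcal P_{j-R}\mathcal Y)_{\{i\}\cup W}=\|P_{j-R}e_\emptyset\|^2\,Y_{\{i\}\cup W}.$$

By (14), the $j$th unfolding of $\mathcal P_{j-R}\mathcal Y$ has a submatrix equal to $1-o_P(1)$ times the matrix with rows $z_i$. Lemma 4.2(3), Weyl's inequality and (16) show that $\varsigma_j\ge c'\beta$ with probability tending to one, for a constant $c'>0$.

**The chain term is discarded.** By (14), $|\langle P_{j-1}e_\emptyset,e_{\{1\}}\rangle|=o_P(1)$. Hence (15) gives

$$\varsigma_j\theta_j\le\|M_j^Te_{\{1,j\}}\|=\|B_j^Te_{\{1\}}\|=o_P(\beta).$$

So $\theta_j=o_P(1)$. Since $\theta_j\le1$ and the sequence $j$ was arbitrary, $\max_{h+R\le j<n}\mathbb E\theta_j^2\to0$. Markov's inequality finishes the proof. ∎

When $R=r$, row $\emptyset$ alone blocks much larger chain terms. Their total mass may far exceed the mass of the noise, so we must show that they do not gradually displace it.

**Lemma 4.4 (Blocking by the empty row).** *Assume (12), $R=r$, $\tau=o(\sqrt d\,\beta)$ and $n\beta^2\to0$. Then $\sum_{j=h}^{n-1}\theta_j^2\le4$ with probability tending to one.*

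*Proof.* Put $\alpha=\min\{1,\sqrt d\,\beta\}$ and $\Gamma^2=\sum_{i\le n+1}\eta_i^2$. The hypotheses give $\tau=o(\alpha)$ and $\sqrt n\,\beta=o(\alpha)$, so $\Gamma=o_P(\alpha)$.

**The first cut of the chain.** Here $h=r-1$. The matrix $Y^{\langle h\rangle}$ maps the orthonormal vectors

$$e_{\{n+1\}},\dots,e_{\{n+r-2\}},\ e_\emptyset,\ \sqrt\mu\,u\qquad\text{to}\qquad e_{\{1\}},\dots,e_{\{r-2\}},\ e_{\{r-1\}},\ \sqrt\mu\,e_\emptyset,$$

up to errors $O_P(m^{-1/2})=o_P(\alpha)$. By parts 2 and 4 of Lemma 4.2, $\varsigma_h\ge c'\alpha$ with probability tending to one.

Set $\sigma=e^{-12K-1}\varsigma_h$ and $q=\tau/\sigma$. With probability tending to one, each of $\tau$, $q$ and $\Gamma/\sigma$ is at most $1/8$. The rest of the argument is deterministic on this event.

Let $h\le j<n$, and suppose that $\varsigma_i\ge\sigma$ for $h\le i\le j$. This holds for $j=h$. For these $i$, write the rank-$r$ SVD as $P_iY^{\langle i\rangle}=U_i\Sigma_iV_i^T$. We will use

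$$V_i^T=\Sigma_i^{-1}U_i^TY^{\langle i\rangle},\qquad U_i^T=\Sigma_i^{-1}V_i^TM_i^T.\tag{17}$$

**The overlaps are square summable.** Let $h<i\le j$. Column $\{i+1\}$ of $Y^{\langle i\rangle}$ is within $\eta_{i+1}$ of $\tau e_{\{1,i\}}$. The first identity in (17) gives

$$\|V_i^Te_{\{i+1\}}\|\le(\tau\theta_i+\eta_{i+1})/\sigma.$$

By (11),

$$M_i^Te_{\{1,i\}}=(Y^{i,1})^TP_{i-1}e_{\{1\}}=b\,\tau e_{\{i+1\}}+b'\tau e_\emptyset+y,$$

where $|b|\le1$, $|b'|\le\theta_{i-1}$ and $\|y\|\le\eta_i$. The second identity in (17) now yields

$$\theta_i\le q^2\theta_i+q\theta_{i-1}+(\eta_i+\eta_{i+1})/\sigma.$$

Put $\Theta^2=\sum_{i=h}^j\theta_i^2$. Taking Euclidean norms and using $\theta_h\le1$, we get $\Theta\le1+(q^2+q)\Theta+2\Gamma/\sigma$. Hence $\Theta\le2$.

**The singular values stay large.** Suppose $j+1<n$. For $h\le i\le j$, put $Z_i=\Sigma_i^{-1}U_i^TB_{i+1}$. Since $[A_{i+1}\ \ B_{i+1}]=U_i\Sigma_iV_i^T$,

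$$U_i^TA_{i+1}A_{i+1}^TU_i=\Sigma_i(I-Z_iZ_i^T)\Sigma_i.$$

Therefore $\varsigma_{i+1}^2\ge(1-\|Z_i\|^2)\varsigma_i^2$.

Column $\{n+1\}$ of $Y^{\langle i\rangle}$ is within $\eta_{n+1}$ of $e_{\{1\}}$. By (17), $\|\Sigma_i^{-1}U_i^Te_{\{1\}}\|\le1+\eta_{n+1}/\sigma\le2$. Using (11) again,

$$\|Z_i\|\le2\tau+q\theta_i+\eta_{i+1}/\sigma\le\tfrac12.$$

It follows that

$$\sum_{i=h}^j\|Z_i\|^2\le3\big(4n\tau^2+q^2\Theta^2+\Gamma^2/\sigma^2\big)\le12K+1.$$

Since $1-x\ge e^{-2x}$ on $[0,1/4]$, we conclude that $\varsigma_{j+1}\ge e^{-12K-1}\varsigma_h=\sigma$. The induction therefore reaches $j=n-1$, where $\Theta\le2$ is the claim. ∎

### 4.4 Necessary number of measurements

**Theorem 4.5 (Lower bound).** *Fix $s\ge3$, $R\ge r\ge3$ and $\varepsilon_0,\delta\in(0,1)$. Let $\nu=s$ if $R=r$, and $\nu=s-1$ if $R>r$. There are constants $c,C>0$, depending only on these parameters, with the following property. If*

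$$\kappa\ge C,\qquad0<\varepsilon\le\varepsilon_0,\qquad C\le m\le c\,\frac{\kappa d^\nu}{\varepsilon^2},$$

*then there is a deterministic $\mathcal X\in\mathfrak M_{r,s,k}$ for which the initializer with cap $R$ satisfies*

$$\mathbb P\big(\|\mathcal X_{\rm init}-\mathcal X\|_F>\varepsilon\|\mathcal X\|_F\big)\ge1-\delta.$$

*The statement with $\nu=s$ also holds for oracle ranks.*

*Proof.* Suppose that no such constants exist. Then the conclusion fails along a sequence of parameters with $\kappa\to\infty$, $m\to\infty$ and $x:=\varepsilon^2m/d^\nu=o(\kappa)$.

Choose $n$ with $1+x=o(n)$ and $n=o(\kappa)$. Take the signal (9) with

$$\tau^2=\frac{K_0\varepsilon^2}{n-h},\qquad K_0=\frac r{1-\varepsilon_0^2}.$$

It eventually belongs to $\mathfrak M_{r,s,k}$. Moreover, (12) holds and $\tau^2=o(d^\nu/m)$.

If $\nu=s-1$, Lemma 4.3 applies. If $\nu=s$, pass to a subsequence on which $\beta$ is either bounded away from zero or tends to zero. In the first case $\tau=o(\beta)$, and Lemma 4.3 applies again. In the second case $1+x=1+\varepsilon^2/(d\beta^2)=o(\beta^{-2})$. We can then choose $n$ to satisfy $n\beta^2\to0$ as well, and Lemma 4.4 applies.

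In every case, Lemma 4.1 bounds the squared error below by $(1-o_P(1))K_0\varepsilon^2$. Also, $\|\mathcal X\|_F^2\le r-1+K_0\varepsilon_0^2=K_0-1$. The relative error thus exceeds $\varepsilon$ with probability tending to one, a contradiction. ∎

**Remark 4.6 (Truncation can destroy an accurate estimate).** Take $r=3$, $k=d$, oracle ranks and $m=\lfloor cd^{s+1}\rfloor$, with $c$ small and $d$ large. Theorem 4.5, (2) and Markov's inequality give a signal for which, with probability at least $0.9$,

$$\|\mathcal Y-\mathcal X\|_F\le\frac C{\sqrt d}\|\mathcal X\|_F\qquad\text{and}\qquad\|\mathcal X_{\rm init}-\mathcal X\|_F>0.99\,\|\mathcal X\|_F.$$

So the factor $1+\sqrt{d-1}$ in [12, Lemma 5.3] is attained, up to a constant, by the sampling noise itself.

## 5 Analysis with a spare rank

Throughout this section $s\ge3$, the cap is $R\ge r+1$, and $\mathcal X\in\mathfrak M_{r,s,k}$ has unit norm. When $m\ll d^s$, the noise is typically larger than the signal, so the argument of Section 3 does not apply.

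Let $L_j$ and $L_j'$ be the coordinate projections onto the columns at cut $j$ with $|W|\le s-1$ and $|W|\le s-2$, respectively. Let $T_j$ project onto the row space of $X^{\langle j\rangle}L_j$, and set

$$\Pi_j=T_j+(I-L_j).$$

This is an orthogonal projection. Only row $\emptyset$ of $Y^{\langle j\rangle}(I-L_j)$ can be nonzero, so

$$X^{\langle j\rangle}\Pi_j=X^{\langle j\rangle},\qquad\operatorname{rank}(Y^{\langle j\rangle}\Pi_j)\le r+1\le R.\tag{18}$$

This is where the spare rank is used.

Let $w_j$ have entries $E_{\{j\}\cup W}$ in the columns with $|W|=s-1$, and zero elsewhere. Put $B_j'=P_{j-1}E^{j,1}L_j'$. At an inactive mode,

$$B_j=B_j'+(P_{j-1}e_\emptyset)w_j^T.\tag{19}$$

### 5.1 The noise seen by the sweep

Let $E^{[j]}$ be $E^{j,1}$ with row $\emptyset$ and column $\emptyset$ deleted. Define

$$\Lambda=\sum_{|S|<s}E_S^2+\sum_j\|E^{[j]}\|^2.$$

The following bounds are deterministic, so they hold even though the projections depend on the data.

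**Lemma 5.1 (Restricted noise bounds).**

1. *If $\mathcal Z$ has TT rank at most $\rho$, then $|\langle\mathcal E,\mathcal Z\rangle|\le\sqrt{\rho\Lambda}\,\|\mathcal Z\|_F$.*
2. *For every $j$, $\|P_j^+E^{\langle j\rangle}L_j\|^2\le16R\Lambda$.*
3. *We have $\sum_j\|B_j'\|_F^2\le(3R+1)\Lambda$.*

*Proof.* **Part 1.** Group the sets of size $s$ by their second smallest element $j$. Since $s\ge3$, each group indexes a submatrix of $E^{[j]}$. The corresponding submatrix $Z_j$ of $Z^{j,1}$ has rank at most $\rho$. The group therefore contributes at most $\sqrt\rho\,\|E^{[j]}\|\,\|Z_j\|_F$. Add the sets of size less than $s$ and apply Cauchy–Schwarz.

**Part 2.** Let $v=P_j^+E^{\langle j\rangle}e_\emptyset$. The tensor with $j$th unfolding $ve_\emptyset^T$ has TT rank at most $R$, and its inner product with $\mathcal E$ is $\|v\|^2$. Part 1 gives $\|v\|\le\sqrt{R\Lambda}$.

Split the other columns of $E^{\langle j\rangle}L_j$ into three pieces.

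- The entries with $S=\emptyset$ or $|S|=|W|=1$ belong to sets of size less than $s$.
- In the block $S\ne\emptyset$, $|W|\ge2$, the columns with $\min W=i$ form a submatrix of $E^{[i]}$.
- In the block $|S|\ge2$, $|W|=1$, the rows with $\max S=i$ form a submatrix of $E^{[i]}$.

The squared spectral norm is subadditive under concatenation, so each piece has norm at most $\sqrt\Lambda$. Finally, $\sqrt R+3\le4\sqrt R$.

**Part 3.** Put $b_j=P_{j-1}E^{j,1}e_\emptyset$. Let $\mathcal Z_j$ have entry $(b_j)_S$ at $S\cup\{j\}$ for $S\subseteq[j-1]$, and zero elsewhere. These tensors have disjoint supports. Their sum $\mathcal Z$ satisfies

$$\langle\mathcal E,\mathcal Z\rangle=\|\mathcal Z\|_F^2=\sum_j\|b_j\|^2.$$

At cut $i$, the terms with $j\le i$ occupy one column, and those with $j>i$ lie in the range of $\mathcal P_i$. Thus $\mathcal Z$ has TT rank at most $R+1$, and part 1 gives $\sum_j\|b_j\|^2\le(R+1)\Lambda$.

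In the remaining columns of $E^{j,1}L_j'$, row $\emptyset$ involves only sets of size less than $s$ with least element $j$. For the other rows, $\operatorname{rank}P_{j-1}\le R$ bounds the squared Frobenius norm after projection by $R\|E^{[j]}\|^2$. Summed over $j$, these columns contribute at most $2R\Lambda$. ∎

Define the effective noise level

$$\lambda=16R\Lambda+\sum_{j\text{ inactive}}\|T_jw_j\|^2+\Big(\sum_{j\text{ inactive}}\|E^{j,0}w_j\|^2\Big)^{1/2}.\tag{20}$$

**Lemma 5.2 (Effective noise level).** *If $m\ge d^{s-1}$, then $\mathbb E\lambda\le Cd^{s-1}/m$.*

*Proof.* **The first term.** By (2), it suffices to show that $\mathbb E\|E^{[j]}\|^2\le Cd^{s-2}/m$. For bounded $d$ this also follows from (2), so assume that $d$ is large.

Let $\mathcal L$ be spanned by $\chi_W$ and $f\xi_j\chi_W$ for all $W\subseteq[d]$ with $|W|\le s-2$. Its dimension satisfies $d\le N\le2D_{s-2}\le m/2$. Put $p=2(s-1)$. By (7) and Markov's inequality, the maximum in (8) is at most $CNm^{1/p}$, except with an arbitrarily small constant probability. Since $N\le Cm^{1-2/p}$, the factor in parentheses in (8) is then $O(\sqrt{N/m})$.

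The matrix $E^{[j]}$ has at most $s^2$ nonzero blocks with fixed $|S|$ and $|W|$. On such a block, its bilinear form at unit vectors $x,y$ is the sampling error of $gg'$, where

$$g=f\xi_j\sum_Sx_S\chi_S,\qquad g'=\sum_Wy_W\chi_W.$$

Both functions lie in $\mathcal L$ and have bounded $L^2$ norm by (7). Hence $\|E^{[j]}\|^2\le Cd^{s-2}/m$, except with an arbitrarily small constant probability.

The matrix $E^{[j]}$ is a polynomial of degree at most $2s$ in the sample. By (7) and the Paley–Zygmund inequality, $\|E^{[j]}\|^2$ is at least half its mean with probability at least some $c_s>0$. Choosing the exceptional probability below $c_s$ gives the bound on the mean.

**The other terms.** Let $j$ be inactive, and let $\psi$ be the vector of characters $\chi_W$ with $W\subseteq\{j+1,\dots,d\}$ and $|W|=s-1$, padded with zeros. Then

$$w_j=\frac1m\sum_\ell\xi_j^\ell f(\xi^\ell)\psi(\xi^\ell).$$

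For a fixed matrix $Z$, applying (7) row by row gives

$$\mathbb E\big[f^2\|Z\psi\|^2\big]\le C\|Z\|_F^2.\tag{21}$$

The signs $\xi_j^\ell$ do not occur in $f$, $\psi$ or $E^{j,0}$. Averaging over them gives $\mathbb E\|T_jw_j\|^2\le Cr/m$ and

$$\mathbb E\|E^{j,0}w_j\|^2=\frac1m\,\mathbb E\big[f(\xi^1)^2\|E^{j,0}\psi(\xi^1)\|^2\big].$$

Write $\mathcal E$ as the sum of its $m$ independent centered contributions. Those with $\ell\ge2$ contribute $O(d^s/m)$ to the last expectation, by (21). The first has Frobenius norm at most $(\sqrt{D_s}\,|f(\xi^1)|+1)/m$. Since $\|\psi\|^2\le d^{s-1}$, it contributes $O(d^{2s-1}/m^2)$. Therefore

$$\mathbb E\sum_{j\text{ inactive}}\|E^{j,0}w_j\|^2\le C\Big(\frac{d^{s+1}}{m^2}+\frac{d^{2s}}{m^3}\Big)\le C\frac{d^{2s-2}}{m^2},$$

where we used $s\ge3$ and $m\ge d^2$. Jensen's inequality finishes the proof. ∎

### 5.2 A potential for the discarded signal

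Bounding each step separately would give a squared error of order $d\lambda$. To pay only for the active modes, we use a potential. It is a sum of ridge leverage scores in the sense of [2, 5].

**Lemma 5.3 (Postprocessing with a spare rank).** *We have* $\|\mathcal X_{\rm init}-\mathcal X\|_F^2\le C(a+1)\lambda$.

*Proof.* We may assume $\lambda>0$, since the argument works for any number at least as large as (20). For a matrix $M$ with the columns of cut $j$, define

$$\phi_j(M)=\operatorname{tr}\big[\Pi_jM^T(MM^T+\lambda I)^{-1}M\big].$$

With $G=M\Pi_jM^T$ and $H=M(I-\Pi_j)M^T$, we have

$$\phi_j(M)=\operatorname{tr}\big[G(G+H+\lambda I)^{-1}\big]=\operatorname{tr}\big[I-(H+\lambda I)(G+H+\lambda I)^{-1}\big].$$

This expression is increasing in $G$ in the semidefinite order, and lies between $0$ and $\operatorname{rank}G$. Put $\Psi_j=\phi_j(M_j)$ and $\Phi_j=\phi_j(P_jY^{\langle j\rangle})$. By (18), both lie in $[0,R]$.

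**Truncation lowers the potential.** We have $Y^{\langle j\rangle}(I-\Pi_j)=E^{\langle j\rangle}L_j(I-\Pi_j)$. By (5), (18) and Lemma 5.1(2), every discarded singular value of $M_j$ is at most $\sqrt\lambda$. Writing $\sigma_i$ and $v_i$ for the singular values and right singular vectors of $M_j$, we get

$$\Psi_j-\Phi_j=\sum_{i>R}\frac{\sigma_i^2\|\Pi_jv_i\|^2}{\sigma_i^2+\lambda}\ge\frac{\|Q_jY^{\langle j\rangle}\Pi_j\|_F^2}{2\lambda}.\tag{22}$$

**Inactive modes barely raise it.** Fix an inactive $j$, and omit that subscript from $A,B,B',L',T,\Pi,w$. Since $X^{j,1}=0$, we have $\Pi_{j-1}=\Pi\oplus(I-L')$.

Let $G$ and $H$ be the two Gram matrices in $\phi_j(A)$. Those in $\Phi_{j-1}=\phi_{j-1}([A\ \ B])$ are $G+B(I-L')B^T\succeq G$ and $H+B'B'^T$. Moreover,

$$G+H+B'B'^T+\lambda I\preceq\big(1+\|B'\|^2/\lambda\big)(G+H+\lambda I).$$

Consequently,

$$\phi_j(A)\le\big(1+\|B'\|^2/\lambda\big)\Phi_{j-1}\le\Phi_{j-1}+R\|B'\|^2/\lambda.\tag{23}$$

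Next we append the rows $B$. Put $\Omega=A^TA+\lambda I$ and $J=\lambda\Omega^{-1}$, so that $\|J\|\le1$. The Woodbury identity and (19) give

$$\Psi_j-\phi_j(A)=\lambda\operatorname{tr}\Big(\Pi\big[\Omega^{-1}-(\Omega+B^TB)^{-1}\big]\Big)\le\frac{\|BJ\Pi\|_F^2}{\lambda}\le\frac{(\|B'\|_F+\|\Pi Jw\|)^2}{\lambda}.\tag{24}$$

Since $\Pi w=Tw$, we can write $w=Tw+w'$ with $\Pi w'=0$. Then $X^{j,0}w'=0$, and Lemma 5.1(2) gives

$$\|Aw'\|=\|P_{j-1}E^{j,0}w'\|\le\|E^{j,0}w\|+\sqrt\lambda\,\|Tw\|.$$

Also $\Pi Jw'=-\Pi A^T(AA^T+\lambda I)^{-1}Aw'$, and $\|A^T(AA^T+\lambda I)^{-1}\|\le\lambda^{-1/2}$. Hence

$$\|\Pi Jw\|\le2\|Tw\|+\|E^{j,0}w\|/\sqrt\lambda.$$

Combining this with (23) and (24),

$$\Psi_j-\Phi_{j-1}\le\frac{(R+3)\|B_j'\|_F^2+12\|T_jw_j\|^2}{\lambda}+\frac{3\|E^{j,0}w_j\|^2}{\lambda^2}.$$

By Lemma 5.1(3) and (20), the sum over all inactive modes is at most $R+18$.

**Summation.** At an active mode we use $\Psi_j-\Phi_{j-1}\le R$. Telescoping (22) gives

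$$\sum_j\|Q_jY^{\langle j\rangle}\Pi_j\|_F^2\le2\lambda(aR+2R+18).\tag{25}$$

The tensor $\mathcal D=\mathcal X-\mathcal P\mathcal X$ has TT rank at most $2R$. By (18),

$$\|\mathcal D\|_F^2=\langle\mathcal D,\mathcal X\rangle=\sum_j\big\langle Q_jX^{\langle j\rangle},\,Q_jY^{\langle j\rangle}\Pi_j\big\rangle-\langle\mathcal D,\mathcal E\rangle.$$

Cauchy–Schwarz, (3), (25) and Lemma 5.1(1) now give $\|\mathcal D\|_F\le C\sqrt{(a+1)\lambda}$. Applying Lemma 5.1(1) to $\mathcal P\mathcal E$ gives $\|\mathcal P\mathcal E\|_F\le\sqrt\lambda$. The claim follows from (4). ∎

### 5.3 Initialization guarantee

Lemmas 5.2 and 5.3, together with $a\le s\kappa$, prove the matching upper bound.

**Theorem 5.4 (Initialization with a spare rank).** *Fix $s\ge3$, $r\ge1$ and a cap $R\ge r+1$. If $m\ge d^{s-1}$, then each fixed $\mathcal X\in\mathfrak M_{r,s,k}$ satisfies*

$$\mathbb E\|\mathcal X_{\rm init}-\mathcal X\|_F^2\le C\,\frac{\kappa d^{s-1}}{m}\,\|\mathcal X\|_F^2.$$

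*In particular, for $\varepsilon,\delta\in(0,1)$, the relative error is at most $\varepsilon$ with probability at least $1-\delta$ once $m\ge C\kappa d^{s-1}/(\delta\varepsilon^2)$.*

**Corollary 5.5 (Uniform bound for fixed $k$).** *Under the same assumptions, fix also $k$ and $\gamma>0$. With probability at least $1-1/d$, every $\mathcal X\in\mathfrak M_{r,s,k}$ satisfies*

$$\|\mathcal X_{\rm init}-\mathcal X\|_F^2\le C_{k,\gamma}\,\frac{d^{s-1+\gamma}}{m}\,\|\mathcal X\|_F^2.$$

*Proof.* A unit signal is a combination of at most $k2^s$ characters, with coefficients of modulus at most one. As functions of the signal, $\sqrt\Lambda$ is a seminorm and $E^{j,0}w_j$ is quadratic. The range of $T_j$ lies in the span of at most $k2^s$ coordinate vectors. Thus, for all unit signals at once, $\lambda$ is at most $C_k$ times the largest of the $O(d^{2s})$ variables

$$\Lambda[\chi],\qquad d\,E_S[\chi]^2,\qquad\Big(\sum_j\big\|E^{j,0}[\chi]\,w_j[\chi']\big\|^2\Big)^{1/2}.$$

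Here brackets indicate the signal, $\chi$ and $\chi'$ are characters of degree at most $s$, $|S|\le s$, and the sum runs over the modes inactive for both characters.

The first two variables are squared norms of polynomials of bounded degree, and have mean $O(d^{s-1}/m)$. The third is the norm of such a polynomial. The last calculation in Lemma 5.2 applies to it unchanged and bounds its $L^2$ norm by $O(d^{s-1}/m)$. By (7), all three have $L^p$ norm $O_p(d^{s-1}/m)$. Choose $p\ge2$ with $p\gamma\ge2s+1$, and apply Markov's inequality, a union bound and Lemma 5.3. ∎

## 6 Conclusion

Fix $s,r\ge3$, let $\kappa=\min\{k,d\}$ exceed a constant, and keep $\varepsilon$ bounded away from one. For a worst-case fixed signal, the number of measurements needed for relative error $\varepsilon$ with probability $0.9$ is as follows.

| Target ranks | Bound in [12] | True order |
|---|---|---|
| Oracle ranks, or cap $r$ | $O(d^{s+1}\log d/\varepsilon^2)$ | $\Theta(\kappa d^s/\varepsilon^2)$ |
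| Fixed cap $R\ge r+1$ | $O(d^{s+1}\log d/\varepsilon^2)$ | $\Theta(\kappa d^{s-1}/\varepsilon^2)$ |

The first row also holds for the uniform guarantee. Hence a bound that, like the one in [12], is independent of $k$ and allows oracle ranks can improve on it only by the logarithm. Supplying the exact ranks costs a factor $d$ in the worst case compared with using the cap $r+1$.

Three questions remain open. Our construction does not cover $s\le2$ or $r\le2$. We have not determined the uniform sample complexity with spare ranks when $k$ grows with $d$. Finally, we do not know whether ALS can repair the initialization error on the chain signal.
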